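# ON THE SCHWARZ THEOREM FOR SIGNED DIFFERENCE QUOTIENTS OF HÖLDER FUNCTIONS OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized second-order derivatives $\lim_{t\downarrow0}t^{-2}\sum a_if(x+tb_i)$ on $\mathbf R^n$, $n\ge2$, which agree with an elliptic operator $L$ on smooth functions. The weights may have arbitrary signs, so no maximum principle is available. We assume that the derivative does not vanish identically for any function $|\langle x,\nu\rangle|$, $\nu\ne0$, or for the indicator function of any hyperplane. We prove that a locally Hölder function whose derivative vanishes at every point then solves $Lf=0$. More generally, if its derivative is everywhere finite and lies in $L^p_{loc}$, $p>n/2$, it equals $Lf$. The assumption holds for every stable difference scheme, and it is necessary when changes of $f$ on null sets are allowed. For such functions we also express the Cominetti–Correa derivative through the Schwarz derivative and characterize convexity.

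**Keywords:** generalized second-order derivative, Schwarz derivative, difference scheme, harmonic function, convexity.

**2020 Mathematics Subject Classification:** 26B05, 26B25, 31B05, 49J52.

## 1. Introduction and preliminaries

Generalized second-order directional derivatives are a standard tool for recognizing convexity and minimality of nonsmooth functions. K. Pastor [16] compared several of them and reduced the corresponding convexity tests to the test based on the Schwarz derivative (Theorem 1.1 below). That test is strong because it is pointwise: the quotients need not converge uniformly in $x$.

In $\mathbf R^n$ one may combine differences in finitely many directions into a single quotient $t^{-2}\sum a_if(x+tb_i)$ which approximates an elliptic operator $L$. Does its pointwise limit still determine $Lf$?

If all weights except the central one are nonnegative, the maximum principle used by Schwarz applies. The theorems of Blaschke [6], Privalov [17] and Rudin [18] on spherical means rest on the same positivity, and so does the convergence theorem of Barles and Souganidis [5]. However, the usual quotient for a mixed derivative has negative weights, and no fixed set of nodes admits nonnegative weights for all elliptic operators [15].

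In one variable, arbitrary weights lead to the generalized Riemann derivatives [2]. Implications among them at a single point are classified in [3], and convexity theorems are studied in [12]. In several variables, Zalcman [20] investigated signed mean value identities holding at all points for all small steps. We know of no earlier theorem for general signed weights in several variables which assumes only a pointwise limit.

Our aim is to prove such a theorem for locally Hölder, in particular locally Lipschitz, functions (Theorem 3.1). It requires two explicit conditions on the weights, and every stable scheme satisfies them. For Borel functions equal almost everywhere to locally Hölder functions, the two conditions are necessary and sufficient (Theorem 3.2). The proof rescales $f$ until the differences vanish exactly on the singular set, and then uses analytic continuation in the step $t$.

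In what follows, $n\ge2$ and $\Omega\subset\mathbf R^n$ is open. We write $B(x,r)$ for an open ball, $\partial_w$ for differentiation along $w$, and $u^\pm=\max\{\pm u,0\}$. A *portion* of a set is a nonempty relatively open subset. "Analytic" means real analytic, and a Hölder exponent may be any positive number.

**Definition 1.1** [9, 16]. Put $D_t^hf(x)=f(x+th)+f(x-th)-2f(x)$. The Schwarz derivative and the lower Cominetti–Correa derivative are
$$f''_S(x)(h,h)=\limsup_{t\downarrow0}\frac{D^h_tf(x)}{t^2},$$
$$f_\infty(x)(h,h')=\liminf_{y\to x,\ s,t\downarrow0}\frac{f(y+sh+th')-f(y+sh)-f(y+th')+f(y)}{st}.$$

**Theorem 1.1** [11]. *A continuous function on an open convex set is convex exactly when $f''_S(x)(h,h)\ge0$ for all $x$ and $h$.*

**Definition 1.2.** A *scheme* $A$ consists of distinct nodes $b_0=0,b_1,\dots,b_m\in\mathbf R^n$ and real weights $a_0,\dots,a_m$ such that
$$\sum a_i=0,\qquad\sum a_ib_i=0,\qquad\sum a_i\langle b_i,\xi\rangle^2>0\quad\text{for }\xi\ne0.$$
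We put
$$A_tf(x)=\sum a_if(x+tb_i),\qquad f''_A(x)=\lim_{t\downarrow0}\frac{A_tf(x)}{t^2},\qquad L=\frac12\sum a_i\partial_{b_i}^2 .$$
For a linear subspace $V$, let $\sigma(V)=\sum_{b_i\in V}a_i$.

**Definition 1.3.** A scheme is *admissible* if, for every $\nu\ne0$,

- (A1) $\sigma(\nu^\perp)\ne0$,
- (A2) $\sum a_i|\langle b_i,\nu\rangle|\ne0$.

It is *stable* if $\sum a_i\cos\langle b_i,\xi\rangle\le0$ for every $\xi\in\mathbf R^n$.

Every proper subspace lies in a hyperplane containing no further nodes. Hence (A1) gives $\sigma(V)\neq0$ for every subspace $V\ne\mathbf R^n$.

We shall use the following classical results.

**Theorem 1.2** [7, 10]. *Let $f$ be continuous on $\Omega$, and let the distribution $\Delta f$ belong to $L^p_{loc}(\Omega)$, $n/2<p<\infty$. Then $f\in W^{2,p}_{loc}(\Omega)$. At almost every point, $f$ has a second-order Taylor expansion whose coefficients are given by its weak derivatives.*

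**Proposition 1.1** [1, 10].

1. *A continuous function which is harmonic outside a relatively closed subset of a smooth submanifold of codimension at least two is harmonic.*
2. *A function which is harmonic on one side of a smooth hypersurface and vanishes continuously on it is of class $C^1$ up to the hypersurface.*

Admissibility and stability are invariant under invertible linear changes of variables. In the proofs we therefore assume that $L=\Delta$. Then $A_tP=t^2\Delta P$ for polynomials $P$ of degree at most two, and $t^{-2}A_tv\to\Delta v$ in the sense of distributions for continuous $v$.

## 2. Functions whose differences vanish on the singular set

In this section we consider a continuous function $v$ on $\mathbf R^n$ and a closed set $F$ such that
$$v\text{ is harmonic on }\mathbf R^n\setminus F,\qquad A_tv(x)=0\quad\text{for all }x\in F,\ t>0.\tag{1}$$
We shall show that $v$ is harmonic everywhere if $A$ is admissible. The first two lemmas do not involve the scheme.

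**Lemma 2.1.** *Let $G\subset\mathbf R^N$ be open and convex, let $y_0\in\overline G$, and suppose that each line $y_0+\mathbf Rw_j$, $1\le j\le r$, meets $G$. If $g$ is analytic on $G$ and $\partial_{w_1}\cdots\partial_{w_r}g=0$, then there is an analytic function on a ball $B$ centred at $y_0$ which equals $g$ on $B\cap G$.*

**Proof.** We use induction on $r$. For $r=0$ we have $g=0$. Suppose that $\partial_{w_r}g$ has such an extension $g_1$ to $B(y_0,2\rho)$. By convexity there is $s$ with $y_0+sw_r\in G$ and $|sw_r|<\rho$. The function
$$y\mapsto g(y+sw_r)-\int_0^sg_1(y+\theta w_r)\,d\theta$$
is analytic near $y_0$. It equals $g(y)$ when $y\in G$, because then $[y,y+sw_r]\subset G$. ■

The next lemma is related to the Radó-type theorems in [13, 14]. The device of translating a test function to obtain a nonzero gradient comes from the theory of viscosity solutions, see [4].

**Lemma 2.2.** *Let $u$ be continuous on an open set $O$ and harmonic on $\{u\ne0\}$, but not harmonic on $O$. After replacing $u$ by $-u$ if necessary, there are $x_0\in O$, $\varepsilon>0$ and a smooth function $\varphi$ such that*
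$$u(x_0)=\varphi(x_0)=0,\qquad\nabla\varphi(x_0)\ne0,\qquad u\ge\varphi+\varepsilon\varphi^+\ \text{ near }x_0 .$$

**Proof.** On some closed ball $K\subset O$, the function $u$ differs from the Poisson integral of its boundary values. We may assume that it is smaller somewhere. Dilate the Poisson integral slightly and add a small positive multiple of $|x|^2$. This gives $\psi$, smooth near $K$, with $\Delta\psi>0$ and $\max_K(\psi-u)>\max_{\partial K}(\psi-u)$.

Put $u_\varepsilon=(1+\varepsilon)^{-1}u^+-u^-$. For a small fixed $\varepsilon$ and all $y$ in a small ball about $0$, the maximum
$$\mu(y)=\max_{x\in K}\big(\psi(x-y)-u_\varepsilon(x)\big)$$
is attained only at interior points. These points are zeros of $u$, since elsewhere the maximized function has positive Laplacian.

Suppose that $\nabla\psi(x-y)=0$ for every such $y$ and every maximizer $x$. Then $\mu(y')\ge\mu(y)-C|y-y'|^2$ for all $y,y'$, so $\mu$ is constant. If $x$ is a maximizer for $y=0$, it follows that $\psi(x-y)\le\psi(x)$ for all small $y$. This contradicts $\Delta\psi>0$.

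Thus $\nabla\psi(x_0-y)\ne0$ for some $y$ and some maximizer $x_0$. Put $\varphi=\psi(\cdot-y)-\mu(y)$ and apply the increasing function $s\mapsto s+\varepsilon s^+$ to the inequality $\varphi\le u_\varepsilon$. ■

Equation (1) expresses $v(x)$ through the values of $v$ at the other nodes, but those nodes may lie in $F$ for whole intervals of $t$. The following lemma overcomes this difficulty.

**Lemma 2.3.** *Assume (A1) and (1), and let $F$ have empty interior. Let $V$ be a linear subspace, and let $E\subset\mathbf R^n$ satisfy $E+V=E$.*

1. *Every open set $O$ meeting $E$ contains a ball $B$ meeting $E$ such that $v=H$ on $E\cap B$ for some function $H$ harmonic in $B$.*
2. *If $b\notin V$, every portion of $E\times\mathbf R$ contains a portion on which $v(x+tb)=H(x+tb)$, where $H$ is harmonic in a ball containing all these points $x+tb$.*

**Proof.** We use downward induction on $\dim V$. For $V=\mathbf R^n$, assertion 1 holds because $F$ is nowhere dense, and assertion 2 is void. Let $V\ne\mathbf R^n$.

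We prove assertion 2 first. Let $Y$ be a portion of $E\times\mathbf R$, and let $(x_0,t_0)\in Y$. Put
$$E_0=E\cap\big(B(x_0,\varepsilon)+V\big),\qquad E^*=E_0+\mathbf Rb .$$
Since $b\notin V$, the conditions $x\in E_0$ and $x+tb\in B(x_0+t_0b,\varepsilon)$ imply $|x-x_0|+|t-t_0|\le C\varepsilon$. For small $\varepsilon$ they therefore imply $(x,t)\in Y$.

The set $E^*$ is invariant under $V+\mathbf Rb$. By induction, there is a ball $B\subset B(x_0+t_0b,\varepsilon)$ meeting $E^*$ such that $v$ agrees on $E^*\cap B$ with a function harmonic in $B$. The required portion is $\{(x,t):x\in E_0,\ x+tb\in B\}$.

We turn to assertion 1. It is clear unless $E\cap O\subset F$, so assume this inclusion and fix $x_0\in E\cap O$. Let $I=\{i:b_i\in V\}$, and put $b_J=\sum_{j\in J}b_j$ for $J\subset I$. For each $i\in I$,
$$\sum_{J\subset I}(-1)^{|J|}\,v\big(x-tb_J+|J|tb_i\big)=0,$$
because for $i\notin J$ the terms belonging to $J$ and $J\cup\{i\}$ cancel. Multiply by $a_i$ and sum over $i\in I$.

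If $x\in E$ is near $x_0$ and $t>0$ is small, then $x-tb_J\in E\cap O\subset F$. For $J\ne\emptyset$ we can thus use (1) at this point with step $|J|t$. We obtain
$$\sigma(V)\,v(x)=\sum_{\emptyset\ne J\subset I}(-1)^{|J|}\sum_{i\notin I}a_i\,v\big(x+t(|J|b_i-b_J)\big).\tag{2}$$

None of the vectors $|J|b_i-b_J$ in (2) belongs to $V$. Apply assertion 2 to them in succession, and choose $(x_1,t_1)$ in the final portion. For $t=t_1$ and $x\in E$ near $x_1$, the right side of (2) agrees with a harmonic function of $x$. Since $\sigma(V)\ne0$, the proof is complete. ■

**Proposition 2.1.** *If $A$ is admissible and (1) holds, then $v$ is harmonic on $\mathbf R^n$.*

**Proof.** Replace $F$ by the support of $\Delta v$, and suppose that $F\ne\emptyset$. In the interior of $F$ we have $\Delta v=\lim t^{-2}A_tv=0$, so this interior is empty.

*Step 1. Localization.* By Lemma 2.3 with $V=\{0\}$, there are a ball $B_0$ meeting $F$ and a harmonic function $H$ on $B_0$ such that
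$$u:=v-H\quad\text{vanishes on }F\cap B_0 .$$
In particular, $u$ is harmonic where it is nonzero, so $u^+$ and $u^-$ are subharmonic.

Let $M$ be an embedded analytic submanifold of least dimension which contains a portion $F\cap O$, with $O\subset B_0$ open. By Proposition 1.1, $\dim M$ is $n-1$ or $n$. Minimality has the following consequence.

(U) *An analytic function on $M$ which vanishes on $F$ near a point $x\in F\cap O$ vanishes on $M$ near $x$.*

Indeed, suppose not, and work in local coordinates. Let $r\ge1$ be the least order of a partial derivative which does not vanish identically on that portion of $F$. Some derivative of order $r-1$ then vanishes on the portion and has nonzero gradient at one of its points. Near this point, $F$ lies in an analytic submanifold of smaller dimension, which is impossible.

Now let $x_1\in F\cap O$ and $t_1>0$, and let $I$ be a set of indices such that $x_1+t_1b_i\notin F$ for $i\in I$. We claim that every neighbourhood of $(x_1,t_1)$ contains a portion of $M\times\mathbf R$ on which
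$$\sum_{i\in I}a_iv(x+tb_i)=-\sum_{j\notin I}a_jH_j(x+tb_j),\tag{3}$$
with harmonic functions $H_j$. Take $H_0=H$ and apply assertion 2 of Lemma 2.3, with $E=F$ and $V=\{0\}$, to the remaining nodes $b_j$, $j\notin I$. By (1), this gives (3) on a portion of $F\times\mathbf R$. Both sides are analytic nearby, so (U), applied for each fixed $t$, proves the claim.

*Step 2. The case $\dim M=n-1$.* Let $\nu(x)$ be a local analytic unit normal to $M$. Applying (U) successively to the functions $\langle b_i,\nu(x)\rangle$, we find $x_1\in F\cap O$ near which each $b_i$ is either everywhere tangent or nowhere tangent to $M$. Let $V$ be the span of the tangent nodes, and let $I=\{i:b_i\notin V\}$.

Write $M$ near $x_1$ as a graph $y\mapsto\gamma(y)$ over a ball $\Pi_0\subset\nu(x_1)^\perp$ centred at $0$, with $\gamma(0)=x_1$. Then $\partial_b\gamma=b$ for $b\in V$. If $\Pi_0$ and $\delta>0$ are small, the points $\gamma(y)+tb_i$ with $i\in I$ and $0<t<\delta$ lie in $O\setminus M$. Thus
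$$g(y,t)=\sum_{i\in I}a_iv(\gamma(y)+tb_i)$$
is analytic on $G=\Pi_0\times(0,\delta)$.

The operator $\partial_t-\partial_{b_j}$ annihilates $H_j(\gamma(y)+tb_j)$ for $j\notin I$. By (3), $\prod_{j\notin I}(\partial_t-\partial_{b_j})g$ vanishes on a portion of $G$, and hence on $G$. By Lemma 2.1, $g$ extends analytically across $(0,0)$.

Since $g(y,0+)=-\sigma(V)v(\gamma(y))$ and $\sigma(V)\ne0$, the restriction of $v$ to $M$ is analytic near $x_1$. By (U), $u=0$ on $M$ near $x_1$.

By Proposition 1.1, $u$ is $C^1$ up to $M$ from both sides. It is not harmonic near $x_1$, so the two normal derivatives differ at some $x\in M$. Then $x\in F$ and
$$v(x+y)=\ell(y)+\theta|\langle y,\nu(x)\rangle|+o(|y|),$$
with $\ell$ affine and $\theta\ne0$. Hence $0=A_tv(x)=t\theta\sum a_i|\langle b_i,\nu(x)\rangle|+o(t)$, contrary to (A2).

*Step 3. The case $\dim M=n$: a hypersurface in $F$.* Apply Lemma 2.2 to $u$ on $O$, changing the signs of $v$ and $H$ if necessary. The resulting inequality shows that $u$ is not differentiable at $x_0$, so $x_0\in F$.

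Write $\nabla\varphi(x_0)=\beta\nu$ with $|\nu|=1$ and $\beta>0$. There is a ball $B_1\subset\{u>0\}$ having $x_0$ on its boundary, with inner normal $\nu$ at $x_0$. This ball misses $F$.

Put $s_i=\langle b_i,\nu\rangle$. Since $\sum a_is_i=0$, condition (A2) gives
$$\sum_{s_i>0}a_is_i=-\sum_{s_i<0}a_is_i=\frac12\sum a_i|s_i|\ne0.\tag{4}$$
Hence there is $s>0$ such that $a:=\sum_{i\in I}a_i\ne0$, where $I=\{i:s_i=s\}$. The function $g(x,t)=\sum_{i\in I}a_iv(x+tb_i)$ is analytic on the open convex set
$$G=\{(x,t):x+tb_i\in B_1\text{ for all }i\in I\}.$$
This set contains $B_1\times\{0\}$ and the points $(x_0,t)$ with small $t>0$. By (3) and analytic continuation, $\prod_{j\notin I}(\partial_t-\partial_{b_j})g=0$ on $G$.

For $j\notin I$, the line $(x_0,0)+\mathbf R(-b_j,1)$ meets $G$, because $\langle b_i-b_j,\nu\rangle=s-s_j$ is nonzero and independent of $i\in I$. By Lemma 2.1, $g$ extends analytically across $(x_0,0)$. Since $g(x,0)=av(x)$ on $B_1$, the restriction of $u$ to $B_1$ has a harmonic extension $\tilde u$ near $x_0$.

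From $\tilde u(x_0)=0$ and $\tilde u\ge(1+\varepsilon)\varphi$ on $B_1$ near $x_0$, we see that $\nabla\tilde u(x_0)=\beta'\nu$ with $\beta'\ge(1+\varepsilon)\beta$. After multiplying all functions by a positive constant, we may assume that $\nabla\tilde u(x_0)=\nu$ and $\beta<1$.

Choose a neighbourhood $N$ of $x_0$ in which $\Sigma=\{\tilde u=0\}$ is a smooth hypersurface and the sets $N^\pm=N\cap\{\pm\tilde u>0\}$ are connected. The set of points of $N^+$ near which $u=\tilde u$ is open and nonempty. It is also closed in $N^+$: at a limit point $u=\tilde u>0$, so $u$ is harmonic nearby. Consequently $u=\tilde u$ on $N^+$ and $u=0$ on $\Sigma$.

We estimate $u$ on $N^-$ with a barrier. Let $r$ be small. Let $z$ be subharmonic on $N^-\cap B(x_0,r)$, continuous on its closure, zero on $\Sigma$, and at most $\mu$, where $\mu\ge0$. For $x'\in\Sigma\cap B(x_0,r/2)$, the function
$$x\mapsto 4\mu r^{-2}\big(|x-x'|^2+4nr|\tilde u(x)|-2n\tilde u(x)^2\big)$$
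is superharmonic on this set and dominates $z$ on its boundary. Taking $x'$ nearest to $x$, we obtain $z\le C\mu r^{-1}|\tilde u|$ on $N^-\cap B(x_0,r/4)$, with $C$ independent of $r$.

Apply this to $z=u^+$ and to $z=u^--\beta|\tilde u|$. In the second case we can take $\mu=O(r^2)$, since $u^-\le\varphi^-$ and $\varphi=\beta\tilde u+O(|x-x_0|^2)$. Choosing $r$ small, we find $\kappa\in(0,1)$ such that, near $x_0$,
$$u=\tilde u\ \text{ where }\tilde u\ge0,\qquad\kappa\tilde u\le u\le C|\tilde u|\ \text{ where }\tilde u<0.\tag{5}$$
Thus $u$ is not differentiable at any point of $\Sigma$ near $x_0$, and these points belong to $F$. Uniformly at such points,
$$A_tu(x)=-A_tH(x)=O(t^2).\tag{6}$$

*Step 4. Reduction to one variable.* Put $u_r(y)=u(x_0+ry)/r$. By (5), the subharmonic functions $u_r^\pm$ are locally uniformly bounded. Along a sequence $r\downarrow0$, they converge weakly\* in $L^\infty_{loc}$ to functions $w_1,w_2$ satisfying $\Delta w_j\ge0$ and $0\le w_j(y)\le C|\langle y,\nu\rangle|$. The difference $w=w_1-w_2$ equals $\langle y,\nu\rangle$ where $\langle y,\nu\rangle>0$, and is at least $\kappa\langle y,\nu\rangle$ elsewhere.

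The hypersurfaces $(\Sigma-x_0)/r$ are graphs $y\mapsto\gamma_r(y)$ over $\nu^\perp$, and $\gamma_r$ tends to the identity locally in $C^1$. By (6), $\sum a_iu_r(\gamma_r(y)+tb_i)\to0$ locally uniformly on $\nu^\perp\times(0,\infty)$.

The terms with $s_i=0$ tend to zero by (5). For $s_i\ne0$, the maps $(y,t)\mapsto\gamma_r(y)+tb_i$ converge locally in $C^1$ to linear isomorphisms. Integrating against a test function and changing variables, we obtain
$$\sum_{s_i\ne0}a_iw(y+tb_i)=0\quad\text{for almost all }(y,t)\in\nu^\perp\times(0,\infty).$$

Now average the translates of $w_1$ and $w_2$ over balls in $\nu^\perp$ with radii tending to infinity, and take weak\* limits again. Since $w_1,w_2$ are bounded on slabs parallel to $\nu^\perp$, the limits depend only on $\langle y,\nu\rangle$. Their Laplacians are nonnegative, so they are convex functions of this variable. Their difference $\bar w$ satisfies
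$$\bar w(\tau)=\tau\ \ (\tau\ge0),\qquad\bar w(\tau)\ge\kappa\tau\ \ (\tau<0),\qquad\sum a_i\bar w(ts_i)=0\ \ (t>0).$$
The left derivative $\lambda$ of $\bar w$ at $0$ exists, and $\lambda\le\kappa<1$. Divide the last identity by $t$ and let $t\downarrow0$. By (4), we get $(1-\lambda)\sum a_i|s_i|=0$, contrary to (A2). ■

## 3. Relation between the pointwise and the distributional derivative

We now pass from vanishing differences to bounded quotients. The argument follows the scaling method of Simon [19] and uses polynomial approximation in the manner of Campanato [8].

**Proposition 3.1.** *Let $A$ be admissible, let $f$ be Hölder continuous on a ball $B_0$, and let $S\subset B_0$ be relatively closed. Let $c>0$ and $0\le g\in L^p(B_0)$, where $n/2<p<\infty$. Suppose that*

1. *on $B_0\setminus S$, the distribution $Lf$ is a function and $|Lf|\le g$;*
2. *$|A_tf(x)|\le ct^2$ whenever $x\in S$, $0<t<1/c$ and all points $x+tb_i$ lie in $B_0$.*

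*Then $Lf\in L^p_{loc}(B_0)$.*

**Proof.** Fix $q\in(n/2,p)$ and a Hölder exponent $\alpha<1$ of $f$ with $\alpha\le2-n/q$. Extend $g$ by zero, and put $d(x)=\operatorname{dist}(x,\partial B_0)$. Let $\mathcal P$ be the space of harmonic polynomials of degree at most two. For $0<r\le d(x)$ and $\rho>0$, define
$$N(x,r)=\min_{P\in\mathcal P}\sup_{B(x,r)}|f-P|,\qquad W(x,r)=1+\sup_{s\ge r}\Big(\frac1{|B(x,s)|}\int_{B(x,s)}g^q\Big)^{1/q},$$
$$\omega_\rho(x,r)=\Big(\frac r{d(x)}\Big)^2W(x,r)+\rho\Big(\frac r{d(x)}\Big)^\alpha,\qquad K_\rho=\sup_{x,r}\frac{N(x,r)}{\omega_\rho(x,r)} .$$
Each $K_\rho$ is finite by Hölder continuity. We claim that $\sup_\rho K_\rho<\infty$.

Otherwise, choose $\rho_k,x_k,r_k$ such that $K_{\rho_k}\to\infty$ and
$$N_k:=N(x_k,r_k)\ge\tfrac12K_{\rho_k}\omega_{\rho_k}(x_k,r_k).$$
Since $N_k\le\sup|f|$ and $W\ge1$,
$$r_k/d(x_k)\to0,\qquad r_k^2W(x_k,r_k)/N_k\to0.\tag{7}$$
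Let $P_k$ realize $N_k$, and put $v_k(y)=(f-P_k)(x_k+r_ky)/N_k$. Denote by $e_k(y,s)$ the uniform distance from $v_k$ to $\mathcal P$ on $B(y,s)$. Then
$$e_k(0,1)=\sup_{B(0,1)}|v_k|=1,\qquad e_k(y,s)\le2\,\frac{\omega_{\rho_k}(x_k+r_ky,r_ks)}{\omega_{\rho_k}(x_k,r_k)} .$$

The function $W$ is nonincreasing in $r$. For $R\ge1$, $|y|\le R$ and $s\le1$, inclusion of balls gives
$$W(x_k+r_ky,r_ks)\le(1+R/s)^{n/q}W(x_k,r_k).$$
Hence, for each $R\ge1$ and all large $k$,
$$e_k(0,s)\le2s^2\quad(1\le s\le R),\qquad e_k(y,s)\le C_Rs^\alpha\quad(|y|\le R,\ s\le1).\tag{8}$$

By the first estimate, best approximations on $B(0,2^j)$ and $B(0,2^{j+1})$ differ by at most $C4^j$ on the smaller ball. Having degree at most two, they differ by at most $C4^J$ on $B(0,2^J)$ for $J\ge j$. Summation gives $|v_k|\le C(J+1)4^J$ on $B(0,2^J)$ for large $k$.

By the second estimate, the gradients of best approximations on $B(y,2^{-j})$ and $B(y,2^{-j-1})$ differ by at most $C_R2^{j(1-\alpha)}$ on the smaller ball. Summation shows that the oscillation of $v_k$ on $B(y,2^{-j})$ is at most $C_R2^{-j\alpha}$.

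Thus a subsequence converges locally uniformly to a function $v$ with $v(y)=O(|y|^2\log|y|)$ at infinity. The distance from $v$ to $\mathcal P$ on $B(0,1)$ is $1$.

Let $S_k=(S-x_k)/r_k$, and let $F$ be the closed set of points each of whose neighbourhoods meets infinitely many $S_k$. For bounded $y\in S_k$, fixed $t>0$ and large $k$, we have $|A_tv_k(y)|\le ct^2r_k^2/N_k$. By (7), $A_tv=0$ on $F$.

A closed ball disjoint from $F$ misses $S_k$ for large $k$. In such a ball $|\Delta v_k|\le r_k^2g(x_k+r_k\,\cdot)/N_k$, which tends to zero in $L^q$ by (7). So (1) holds, and $v$ is harmonic by Proposition 2.1. Its growth forces $v\in\mathcal P$. This contradiction proves the claim.

Letting $\rho\downarrow0$, we get $N(x,r)\le Cr^2d(x)^{-2}W(x,r)$. Let $\eta_r$ be a standard mollifier supported in $B(0,r)$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Then
$$|\Delta(f*\eta_r)(x)|\le Cr^{-2}N(x,r)\le Cd(x)^{-2}\big(1+\mathcal M(g^q)(x)^{1/q}\big).$$
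The right side does not depend on $r$, and it lies in $L^p_{loc}(B_0)$ because $p>q$. Letting $r\downarrow0$ finishes the proof. ■

**Theorem 3.1.** *Let $A$ be admissible, let $f$ be locally Hölder on $\Omega$, and let $g\in L^p_{loc}(\Omega)$, $n/2<p<\infty$. Suppose that*
$$\limsup_{t\downarrow0}\frac{|A_tf(x)|}{t^2}<\infty\ \text{ for every }x,\qquad\liminf_{t\downarrow0}\frac{|A_tf(x)|}{t^2}\le g(x)\ \text{ for almost every }x.$$
*Then $f\in W^{2,p}_{loc}(\Omega)$, and $f''_A=Lf$ almost everywhere.*

**Proof.** Let $S$ be the relatively closed set of points having no neighbourhood on which $\Delta f\in L^p$. By Theorem 1.2, $f''_A=\Delta f$ almost everywhere in $\Omega\setminus S$. Hence $|\Delta f|\le g$ almost everywhere there.

Suppose that $S$ meets a ball $B$ with $\overline B\subset\Omega$. For large integers $c$, the sets
$$\{x\in S\cap B:\ |A_tf(x)|\le ct^2\text{ for }0<t<1/c\}$$
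are closed in $S\cap B$, and they cover it. By the Baire theorem, one of them contains $S\cap B_0$ for a small ball $B_0$ meeting $S$. Proposition 3.1 gives $\Delta f\in L^p_{loc}(B_0)$, which contradicts the definition of $S$. Thus $S=\emptyset$, and Theorem 1.2 applies on $\Omega$. ■

**Lemma 3.1.** *Assume (A1). Let $e:\Omega\to\mathbf R$ be a Borel function which vanishes almost everywhere and satisfies $\lim_{t\downarrow0}A_te(x)=0$ for every $x\in\Omega$. Then $e=0$.*

**Proof.** Extend $e$ by zero. We show by downward induction on $\dim V$ that $e=0$ almost everywhere on each affine subspace $x_0+V$, with respect to its own Lebesgue measure. The case $V=\mathbf R^n$ is assumed, and the case $V=\{0\}$ is the assertion.

Let $V\ne\mathbf R^n$. By induction and the Fubini theorem, there are $t_k\downarrow0$ such that $e(x+t_kb_i)=0$ for all $b_i\notin V$ and almost all $x\in x_0+V$. Small translates of a measurable function converge to it locally in measure. Hence $A_{t_k}e\to\sigma(V)e$ locally in measure on $x_0+V$. The pointwise limit in $\Omega$ is zero and $\sigma(V)\ne0$, so $e=0$ almost everywhere on $x_0+V$. ■

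**Theorem 3.2.** *For an arbitrary scheme $A$, the following statements are equivalent.*

- (a) *$A$ is admissible.*
- (b) *For every open $\Omega$, each Borel function $f:\Omega\to\mathbf R$ which equals a locally Hölder function almost everywhere and satisfies $f''_A=0$ everywhere is a smooth solution of $Lf=0$.*

*Among schemes satisfying (A1), the equivalence remains true if (b) is restricted to locally Hölder, or to locally Lipschitz, functions.*

**Proof.** Assume (a), and write $f=f_0+e$ with $f_0$ locally Hölder and $e=0$ almost everywhere. Then $A_te\to0$ at every point, so $e=0$ by Lemma 3.1. Theorem 3.1 with $g=0$ gives (b).

If (A1) fails for some $\nu$, let $f$ be the indicator function of $\nu^\perp$. If (A2) fails, let $f(x)=|\langle x,\nu\rangle|$. In both cases $A_tf(x)=0$ for $x\in\nu^\perp$, and $f$ is locally affine elsewhere. So $f''_A=0$ everywhere, and (b) fails. The second function is Lipschitz, which proves the last assertion. ■

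**Corollary 3.1.** *Every stable scheme is admissible. Hence, for a stable scheme, a locally Hölder function with $f''_A=0$ everywhere is a smooth solution of $Lf=0$.*

**Proof.** Fix $\nu\ne0$ and put $\chi(s)=\sum a_i\big(1-\cos(s\langle b_i,\nu\rangle)\big)$. This function is nonnegative, and it is positive for small $s\ne0$. Therefore
$$\sum a_i|\langle b_i,\nu\rangle|=\frac2\pi\int_0^\infty\frac{\chi(s)}{s^2}\,ds>0 .$$
A nonnegative almost periodic function which is not identically zero has positive mean. The mean of $\chi$ is $-\sigma(\nu^\perp)$, so (A1) holds as well. ■

**Example 3.1.** Let $(c_{jk})$ be symmetric and positive definite, and let $e_1,\dots,e_n$ be the standard basis. The central difference scheme for $L=\sum c_{jk}\partial_j\partial_k$ is
$$A_t=\sum_jc_{jj}D_t^{e_j}+\frac12\sum_{j<k}c_{jk}\big(D_t^{e_j+e_k}-D_t^{e_j-e_k}\big).$$
It has negative noncentral weights unless the matrix is diagonal. It is always stable, since
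$$-\sum_i a_i\cos\langle b_i,\xi\rangle=4\sum_jc_{jj}\sin^2\frac{\xi_j}2+\sum_{j\ne k}c_{jk}\sin\xi_j\sin\xi_k\ge\sum_{j,k}c_{jk}\sin\xi_j\sin\xi_k\ge0 .$$

**Example 3.2.** Ellipticity and (A1) do not suffice. In the plane, the scheme
$$A_t=D_t^{2e_1}-D_t^{e_1+e_2}-D_t^{e_1-e_2}+4D_t^{e_2}$$
has $L=2\Delta$ and satisfies (A1). Nevertheless, $f(x)=|x_1|$ has $f''_A=0$ everywhere.

**Example 3.3.** The scheme $A_t=\sum_j(D_t^{4e_j}-2D_t^{e_j})$ has $L=14\Delta$. It is admissible, because $\sigma(\nu^\perp)=2\,\#\{j:\nu_j\ne0\}$ and $\sum a_i|\langle b_i,\nu\rangle|=4\sum|\nu_j|$.

For $f(x)=-|x_1|^{1/2}$, the derivative $f''_A$ is zero when $x_1=0$ and equals $\frac72|x_1|^{-3/2}$ elsewhere. It is thus finite and nonnegative everywhere, although $f$ is not subharmonic and $f\notin W^{2,1}_{loc}$. So an admissible scheme need not obey a maximum principle, and the integrability assumption in Theorem 3.1 cannot be omitted.

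**Remark 3.1.** Hölder continuity is used only for compactness in Proposition 3.1. We do not know whether continuity suffices in Theorem 3.1. The function showing that (A1) is necessary is discontinuous, and we also do not know whether (A2) alone suffices for locally Hölder functions.

## 4. Second-order characterizations of convex and $C^{1,1}$ functions

We return to the derivatives compared in [16]. Control of a single admissible quotient gives an exact relation between two of them. It also allows the test in Theorem 1.1 to be made almost everywhere.

**Theorem 4.1.** *Let $f$ satisfy the assumptions of Theorem 3.1. Then, for all $x\in\Omega$ and $h,h'\in\mathbf R^n$,*
$$f_\infty(x)(h,h')=\frac14\operatorname*{ess\,liminf}_{y\to x}\big[f''_S(y)(h+h',h+h')-f''_S(y)(h-h',h-h')\big].$$
*If $\Omega$ is convex, the following statements are equivalent.*

- (a) *$f$ is convex.*
- (b) *$f_\infty(x)(h,h)\ge0$ for all $x\in\Omega$ and $h\in\mathbf R^n$.*
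- (c) *For each $h\in\mathbf R^n$, $f''_S(x)(h,h)\ge0$ for almost all $x\in\Omega$.*

**Proof.** By Theorems 3.1 and 1.2, the expression in brackets equals $4\partial_h\partial_{h'}f(y)$ almost everywhere.

As a function of $y$, the quotient defining $f_\infty$ is the convolution of $\partial_h\partial_{h'}f$ with a probability measure supported within $O(s+t)$ of the origin. It is also continuous in $y$. Hence any almost everywhere lower bound for $\partial_h\partial_{h'}f$ near $x$ is a lower bound for $f_\infty(x)(h,h')$. Conversely, the quotients converge to $\partial_h\partial_{h'}f$ as distributions. So a uniform lower bound for them near $x$ passes to this derivative. This proves the formula.

Taking $h'=h$ shows that (b) and (c) are equivalent. Clearly (a) implies (c). Under (c), the weak Hessian of $f$ is positive semidefinite almost everywhere. The mollifications of $f$ are then convex, and so is $f$. ■

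Functions of class $C^{1,1}$ are characterized by local boundedness of the Cominetti–Correa derivative, see [16, Proposition 1.5]. That derivative involves all directions and a moving base point. For locally Hölder functions, finitely many quotients with a fixed base point are enough.

**Corollary 4.1.** *Let $A^1,\dots,A^N$ be schemes whose operators span the space of homogeneous second-order operators with constant coefficients, and let $A^1$ be admissible. A locally Hölder function $f$ has a locally Lipschitz gradient if and only if the functions*
$$x\mapsto\limsup_{t\downarrow0}t^{-2}|A^j_tf(x)|,\qquad j=1,\dots,N,$$
*are locally bounded.*

**Proof.** Necessity follows from the Taylor formula. Conversely, Theorem 3.1 applied to $A^1$ gives $f\in W^{2,n}_{loc}$. By Theorem 1.2, the displayed functions equal $|L^jf|$ almost everywhere, where $L^j$ is the operator of $A^j$. Hence all second weak derivatives of $f$ are locally bounded. ■
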